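# Local placement of driver nodes with size-independent control energy in bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Controlling a large network requires driver nodes that are few, that keep the control energy bounded, and that can be chosen without global computation. We show that these requirements are compatible for linear networks of bounded degree and bounded weights, with no assumption of symmetry, stability, or slow neighborhood growth. Each of the $N$ nodes decides whether to become a driver by inspecting its neighborhood of radius $O(\log\log N)$. With high probability, the worst-case energy is then bounded independently of $N$. The expected number of drivers is within a logarithmic factor, plus an arbitrarily small fraction of $N$, of that used by any global placement meeting a fixed energy target. For independent random weights with bounded densities, it exceeds the minimum needed for controllability itself by at most $\varepsilon N$. The radius in the general result is optimal among algorithms using at most $\sqrt{\log N}$ random bits per node, and no amount of randomness allows a constant radius. In contrast, neighborhoods of radius proportional to $\log N$ can fail to reveal that a given placement is uncontrollable.**

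For a network with independent generic weights, a smallest set of driver nodes that ensures controllability can be found from a maximum matching [1–3]. Such a set may be useless in practice, because the worst-case control energy can grow exponentially with network size [4, 5]. Size-independent bounds are known for directed paths with evenly spaced drivers [6]. Bounds are also known for networks cut into clusters whose boundary nodes are driven [5], but on an expander those boundaries contain a fixed fraction of all nodes. Greedy selection has guarantees for the determinant of the controllability Gramian [7, 8], and sparsification has spectral guarantees when the actuators may change over time [9]; see [10] for a survey. These selection methods compute with the whole network.

Duan, Nishikawa, and Motter [11] proposed that local computation is enough. They estimate the smallest Gramian eigenvalue from small principal submatrices and add drivers greedily to raise the estimate, with good numerical results. Their argument does not give a guarantee uniform in network size. It appeals to submodularity of the smallest eigenvalue, which already fails for two uncoupled nodes. More seriously, that eigenvalue can belong to a mode spread so thinly that no small neighborhood detects it.

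This paper proves that local placement is nevertheless possible on every network of bounded degree and bounded weights, and it bounds from below how far the nodes must look. The algorithm never estimates the smallest eigenvalue. Random drivers handle the thinly spread modes, and we show that their remaining failures are, with high probability, visible within radius $O(\log\log N)$.

## Local Placement of Driver Nodes

### Definitions

Consider a graph on $N\ge3$ nodes with maximum degree at most $d\ge 1$. Let $C$ be a real $N\times N$ matrix with $|C_{ij}|\le M$, and with $C_{ij}=0$ when $i\ne j$ are not adjacent. For a driver set $D$, let $\Pi_D$ be the coordinate projection onto $D$. The dynamics and the Gramian over a fixed horizon $T>0$ are

$$\dot x=Cx+\Pi_Du,\qquad W_D=\int_0^T e^{Ct}\,\Pi_D\,e^{C^{\top}t}\,dt .$$

The worst-case energy needed to reach a unit vector from the origin is $1/\lambda_{\min}(W_D)$. We say that $D$ *controls* the network if $W_D$ is nonsingular. We write $\nu_\sigma(X)$ for the number of eigenvalues of a symmetric matrix $X$ that lie below $\sigma$. The letter $K$ denotes constants that depend only on $d,M,T$ and may change between formulas.

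In a *local algorithm of radius $r$*, the nodes draw independent, identically distributed labels. Each node then decides whether to join $D$ by applying a common rule to its labeled, weighted $r$-hop neighborhood. The rule may depend on $N$, and it sees any preassigned drivers in the neighborhood. Nodes have no identifiers other than their labels. A neighborhood of radius $O(\log\log N)$ contains $(\log N)^{O(1)}$ nodes.

### Networks with Arbitrary Weights

**Theorem 1.** *Let $0<\varepsilon,\lambda\le 1/2$. There is a local algorithm of radius $O(\log\log N)$ that, given $C$ and a possibly empty set $D_0$, returns $D\supseteq D_0$ with the following properties.*

*(a) With probability at least $1-1/N$, $\ \lambda_{\min}(W_D)\ge\lambda^{K/\varepsilon}$.*

*(b) Suppose that some set $E$ of $m$ nodes satisfies $\lambda_{\min}(W_{D_0\cup E})\ge\lambda$, or merely $\nu_\lambda(W_{D_0\cup E})\le\varepsilon N$. Then*

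$$\mathbb E\,|D\setminus D_0|\le K\big(m\log(2N/m)+\varepsilon N\big),$$

*where the first term is zero if $m=0$.*

*The algorithm uses $O(1)$ random bits per node and $O(N^{1+\varepsilon})$ real arithmetic operations in total. The implied constants depend only on $d,M,T,\varepsilon,\lambda$.*

The algorithm does not know $E$ or $m$. It is given in *Materials and Methods* and analyzed in *SI Texts 1–4*. Its first stage is a local version of determinant-based greedy selection [7, 8], which leaves few small eigenvalues. Its second stage makes them much rarer by repeated leverage sampling, an idea from spectral sparsification [12].

The main difficulty is to remove the last small eigenvalues. Matrix concentration alone would cost a factor $\log N$ in the number of drivers, and the selection theorems that avoid this factor [13] are global. The third stage instead reduces the spectral inequality to counting conditions that can be repaired locally.

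### Networks with Random Weights

In the two models below, the smallest size $N_{\mathrm D}$ of a controlling set is almost surely determined by the interaction pattern. As above, each driver has its own input.

**Theorem 2.** *Assume the bounds $d$ and $M$, and one of the following:*

*(a) The entries of $C$ on a fixed directed pattern are independent, with densities at most $M$, and all other entries vanish.*

*(b) $C=-L$, where $L$ is the Laplacian of a connected undirected graph whose edge weights are independent, with densities at most $M$. In this case $N_{\mathrm D}=1$.*

*For each $0<\varepsilon\le1/2$ and all large $N$, a local algorithm of radius $O(\log\log N)$, with no preassigned drivers, returns a set $D$ such that*

$$\mathbb E|D|\le N_{\mathrm D}+\varepsilon N,\qquad \mathbb P\big(\lambda_{\min}(W_D)\ge e^{-K\varepsilon^{-6}}\big)\ge1-1/N .$$

Expectations here are over both weights and labels. In these models, the driver fraction at which controllability appears is thus also the threshold for size-independent energy, and local decisions approach it arbitrarily closely. In model (b), every positive fraction suffices, even on expanders. The proof is in *SI Text 5*.

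## Limits of Local Computation

### The Radius Needed for Placement

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $\beta>0$ and infinitely many $N$, there is a family of unweighted $102$-regular graphs on $N$ nodes, with $C=-L$, each controlled by some set of at most $\beta N$ nodes. Consider any local algorithm, without preassigned drivers, that has either*

*(i) radius at most $c\log\log N$ and at most $\sqrt{\log N}$ random bits per node, or*

*(ii) radius at most $c\log\log\log N$ and arbitrary random labels.*

*On some graph in the family, the algorithm either selects more than $N/2$ nodes in expectation or returns a singular Gramian with probability at least $1/2$.*

When $\beta$ is small, our algorithm achieves size-independent energy on these graphs with $\varepsilon N$ drivers in expectation (Proposition S7). Hence the radius in Theorem 1 has the optimal order under the randomness restriction in (i).

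### The Radius Needed for Verification

**Theorem 4.** *There are a constant $c=c(T)>0$ and arbitrarily large unweighted $102$-regular graphs, with $C=-L$ and driver sets $D$, such that $W_D$ is singular but its principal submatrix on every ball of radius $c\log N$ has smallest eigenvalue at least $c$.*

On these graphs, the information distance of [11] is a fixed multiple of the hop distance. The convergence of the local eigenvalue estimate in [11] therefore cannot be uniform in $N$. Theorem 4 is a controllability counterpart of the known failure of operator norm localization on expanders; see [14]. Theorems 3 and 4 are proved in *SI Text 6*.

## Discussion

A placement with bounded energy can be constructed from neighborhoods of polylogarithmic size, although sub-Gramians on neighborhoods of polynomial size may fail to verify a given placement. Randomness accounts for the difference: a defect invisible at radius $O(\log\log N)$ can exist, but it is unlikely to arise by chance.

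The results concern linear dynamics, bounded degrees, and scaling with $N$. The constants are very large and have not been optimized, so we do not propose the algorithm as a practical replacement for the heuristic in [11]. The lower bound uses disconnected unweighted graphs and does not show that the radius in Theorem 2 is optimal. With unrestricted random labels, the best radius for Theorem 1 lies between the orders $\log\log\log N$ and $\log\log N$, and we leave this gap open.

## Materials and Methods

### A Finite-Range Gramian

Put $\mu=2T(d+1)M\ge\|2TC\|$ and $c_0=e^{-2\mu}/2$. For a depth $k\ge1$, let $V_i$ be the matrix with columns $\sqrt{c_0}\,(2TC)^je_i/j!$ for $0\le j\le k$. Define

$$G_D=\sum_{i\in D}V_iV_i^{\top}.$$

Then $G_D$ increases with $D$, and $c_0\Pi_D\preceq G_D\preceq I/2$. The columns of $V_i$ are supported within distance $k$ of $i$. A polynomial of degree $R$ in $G_D$ therefore has locally computable entries, which vanish between nodes more than $2kR$ apart.

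### Algorithm

Let $a$ be the smallest power of two that is at least $K_1\varepsilon^{-1}\log(1/\lambda)$, where $K_1=K_1(d,M,T)$ is sufficiently large. In particular, $a\ge16/\varepsilon$. The phrase "since $a$ is large" always refers to this choice of $K_1$. Set

$$k=a,\qquad \delta=a^{-2},\qquad \gamma=e^{-16a},\qquad \tau=e^{-8a}.$$

For the current set $D$ and a *level* $0<\sigma<1$, define

$$R=\lceil 8a/\sigma\rceil,\qquad Q=(I-G_D)^R,\qquad \ell_i=(Q^2)_{ii}.$$

An eigenvalue of $G_D$ that is at least $\sigma$ contributes at most $\gamma$ to the trace of $Q^2$. Hence

$$\sum_i\ell_i\le\nu_\sigma(G_D)+\gamma N.\tag{1}$$

Start with $D=D_0$.

**Stage I.** Fix a polynomial $p$ with $0\le p(t)-(t+e^{-a})^{-1}\le 1/(k+1)$ on $[0,1]$. The score

$$\hat g_i(D)=\log\det\big(I+V_i^\top p(G_D)V_i\big)$$

depends only on data within a constant distance $R_0$ of $i$.

1. Each node draws a uniform color. The number of colors is the least power of two that is at least $a(d+1)^{R_0}$. A node joins $D$ if another node within distance $R_0$ has its color.
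2. For each threshold $\theta=a^2,a^2/2,\dots,a$, sweep through the colors in order. A node $i\notin D$ of the current color joins if $\hat g_i(D)\ge\theta$.

**Stage II.** Let $J=\log_2(32a)$ and $\sigma_j=e^{-a/2}a^{-4j}$. In round $j=0,\dots,J-1$, compute $\ell_i$ at level $\sigma_j$. Each node joins independently with probability

$$p_i=\min\{1,\ \delta+\delta\lceil 32\cdot2^j\ell_i/\delta\rceil\}.$$

**Stage III.** Compute $R,Q,\ell_i$ at level $e^{-a}$, and put

$$U=\{i:\ell_i\le\tau\},\quad \rho=4kR,\quad \Delta=(d+1)^{2\rho},\quad \kappa=a\log\Delta,\quad l_0=\lceil4\kappa^{-1}\log N\rceil .$$

A *witness* is an integer vector $z$ supported in $U$. Its *test set* is

$$A(z)=\{i\in U:\ |(Q^2z)_i|\ge3\tau\}.$$

A witness is *connected* if its support is connected under steps of length at most $2\rho$. It is *short* if it is connected, $\|z\|_1\le l_0$, and its support has diameter at most $8\rho\Delta\log l_0$.

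1. Form a set $Y$ by including each node independently with probability $\delta$.
2. Call $z$ *deficient* if $|Y\cap A(z)|<\frac\delta2|A(z)|-\kappa\|z\|_1$. Let $Z$ be the union of the test sets of all deficient short witnesses.
3. Return $D'=D\cup U^c\cup Y\cup Z$.

Every step has constant radius except the construction of $Z$, which has radius $O(1+\log l_0)=O(\log\log N)$. The sampling probabilities are multiples of $\delta$, so $O(1)$ bits per node suffice.

## Supplementary Text

### S1. Comparison of the Gramians

**Lemma S1.** *For every depth $k$, set $D$, and unit vector $x$,*

$$x^\top W_Dx\le K\big(x^\top G_Dx+4^{-k}\big),\qquad x^\top G_Dx\le K\big(x^\top W_Dx\big)^{1/2}.$$

*Proof.* Write $f(t)=\Pi_De^{2TtC^\top}x=\sum_jf_jt^j$, so that $\|f_j\|\le\mu^j/j!$. Then

$$w:=x^\top W_Dx=2T\int_0^{1/2}\|f\|^2dt,\qquad x^\top G_Dx=c_0\sum_{j\le k}\|f_j\|^2 .$$

On $[0,1/2]$ we have $\|f\|\le2(\sum_{j\le k}\|f_j\|^2)^{1/2}+e^\mu2^{-k}$. This gives the first inequality.

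The coefficients of the orthonormal Legendre polynomials on $[0,1/2]$ grow at most exponentially with the degree. So there is an absolute $b>1$ such that every vector polynomial $\sum_j q_jt^j$ of degree below $n$ satisfies $\sum_j\|q_j\|^2\le b^n\int_0^{1/2}\|q\|^2dt$. Apply this to the first $n$ terms of $f$. Since $\sum_{j\ge n}\|f_j\|\le e^{b\mu}b^{-n}$, we obtain

$$\sum_j\|f_j\|^2\le K(b^nw+b^{-n}).$$

If $0<w<1$, choose $b^n$ within a factor $b$ of $w^{-1/2}$. If $w=0$, let $n\to\infty$. If $w\ge1$, the claim is immediate. ∎

**Lemma S2.** *Let $D\subseteq D'$, $R\ge1$, and $0<\alpha\le1$. Suppose that a unit vector $x$ and a vector $y$ satisfy*

$$\|x-y\|^2\le2R\,x^\top G_Dx,\qquad \|\Pi_{D'}y\|^2\ge\alpha\big(\|y\|^2-\tfrac14\big).$$

*Then $x^\top G_{D'}x\ge c_0\alpha/(32R)$.*

*Proof.* Otherwise $\|x-y\|\le\sqrt\alpha/4$. Then $\|y\|\ge3/4$, so $\|\Pi_{D'}y\|\ge\sqrt\alpha/2$ and $\|\Pi_{D'}x\|\ge\sqrt\alpha/4$. This gives $x^\top G_{D'}x\ge c_0\alpha/16$, a contradiction. ∎

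### S2. Local Greedy Selection

**Lemma S3.** *Under the hypothesis of Theorem 1(b), Stage I adds at most $K(m\log(2N/m)+\varepsilon N)$ nodes in expectation. It ends with $\nu_{\sigma_0}(G_D)\le6\varepsilon N+3m$.*

*Proof.* Let $\Phi(D)=-\log\det(G_D+e^{-a}I)$, which lies in $[0,aN]$. Adding a node $i\notin D$ lowers $\Phi$ by

$$g_i(D)=\log\det\big(I+V_i^\top(G_D+e^{-a}I)^{-1}V_i\big).$$

This gain decreases as $D$ grows. Since $V_i$ has $k+1$ columns and norm at most one, $g_i\le\hat g_i\le g_i+1$.

By Lemma S1 and the min–max principle, all but $\varepsilon N$ eigenvalues of $G_{D_0\cup E}$ are at least $\lambda/K-4^{-a}$. The choice of $K_1$ makes this at least $e^{-\varepsilon a}$. Hence $\Phi(D_0\cup E)\le2\varepsilon aN$.

Color collisions add at most $N/a$ nodes in expectation. The remaining nodes of any one color are more than $R_0$ apart, so their simultaneous decisions agree with sequential ones. Each addition at threshold $\theta$ thus lowers $\Phi$ by at least $\theta-1\ge\theta/2$. After that sweep all remaining gains are below $\theta$, and therefore

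$$\Phi(D)\le\Phi(D\cup E)+\theta m\le2\varepsilon aN+\theta m.\tag{2}$$

The first sweep adds at most $2N/a$ nodes. For a later sweep with $\theta=2^ja$, apply (2) to the preceding sweep. The number of additions is then at most

$$\min\{2^{1-j}N,\ 2^{2-j}\varepsilon N+4m\}.$$

Summing over $j$ proves the first claim.

Each eigenvalue below $\sigma_0$ contributes at least $a/3$ to $\Phi$, and no contribution is negative. The second claim follows from (2) with $\theta=a$. ∎

### S3. Thinning the Small Eigenvalues

We use Tropp's trace inequality [15, Lemmas 3.4 and 5.8]. If $X_i$ are independent random symmetric matrices with $0\preceq X_i\preceq I$, then

$$\mathbb E\operatorname{tr}e^{-\sum X_i}\le\operatorname{tr}e^{-(1-1/e)\sum\mathbb EX_i}.\tag{3}$$

**Lemma S4.** *Let $n_0=\nu_{\sigma_0}(G_D)$ at the start of Stage II. Conditionally on Stage I, Stage II adds at most $K(n_0+\varepsilon N)$ nodes in expectation. It ends with $\mathbb E\,\nu_{e^{-a}}(G_D)\le\gamma N$.*

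*Proof.* Fix round $j$, condition on the earlier rounds, and put $h=2^j$. Let $D^+$ be the driver set after this round. Let $P$ be the spectral projection of $G_D$ for the interval $[0,1/(2R))$. Its rank is at most $\nu_{\sigma_j}(G_D)$. On its range $Q\succeq I/2$, so $P_{ii}\le4\ell_i$.

Let $\xi_i$ indicate that node $i$ is sampled. On the range of $P$, consider

$$X=\sum_i\frac{\xi_i}{p_i}Pe_ie_i^\top P,$$

whose mean is the identity. Terms with $p_i<1$ have norm at most $1/(8h)$. Terms with $p_i=1$ are deterministic and can be split into pieces satisfying the same bound. Let $F$ be the span of the eigenvectors of $X$ with eigenvalues below $1/2$. Applying (3) to $8hX$ gives

$$\mathbb E\dim F\le e^{4h-8h(1-1/e)}\operatorname{rank}P\le e^{-h}\operatorname{rank}P .$$

Take a unit vector $x\perp F$ and put $y=Px$. Then $y\perp F$, and $p_i\ge\delta$ implies

$$\|\Pi_{D^+}y\|^2\ge\delta\,y^\top Xy\ge\tfrac\delta2\|y\|^2 .$$

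Also $\|x-y\|^2\le2R\,x^\top G_Dx$. Lemma S2 gives $x^\top G_{D^+}x\ge c_0\delta/(64R)\ge\sigma_{j+1}$, since $a$ is large. Thus $\nu_{\sigma_{j+1}}(G_{D^+})\le\dim F$.

By induction, the expected number of eigenvalues below $\sigma_j$ after $j$ rounds is at most $e^{1-2^j}n_0$. By (1), the expected number of additions is at most

$$\sum_{j<J}\Big(2\delta N+32\cdot2^j\big(e^{1-2^j}n_0+\gamma N\big)\Big)\le K(n_0+\varepsilon N).$$

Finally, $2^J-1\ge16a$ and $n_0\le N$, while $\sigma_J\ge e^{-a}$ since $a$ is large. ∎

### S4. Removing the Last Small Eigenvalues

The argument combines level sets with a union bound over connected configurations, as in Bilu and Linial [16]. Encoding level sets by sparse vectors follows work on restricted isometries [17]. We obtain the encoding from the classical perceptron argument and shorten witnesses by ball growing [18].

Condition on the first two stages. Every ball of radius $2\rho$ has at most $\Delta$ nodes. Since $a$ is large,

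$$\Delta\ge1/\tau,\qquad \log\Delta\le e^{2a}.\tag{4}$$

**Lemma S5.** *We have $\mathbb E|Z|\le\varepsilon N$. With probability at least $1-1/N$, every witness $z$ satisfies*

$$|D'\cap A(z)|\ge\tfrac\delta2|A(z)|-(\kappa+1)\|z\|_1.\tag{5}$$

*Proof.* At most $(e\Delta)^{j-1}$ connected supports of size $j$ contain a given node. Each carries $2^j\binom{l-1}{j-1}$ integer vectors with $\|z\|_1=l$. Summing over $j$, at most $\Delta^{2l}$ connected witnesses of norm $l$ involve a given node.

We have $\mathbb Ee^{-|Y\cap A(z)|}\le e^{-\delta|A(z)|/2}$. By Markov's inequality, a witness of norm $l$ is deficient with probability at most $e^{-\kappa l}=\Delta^{-al}$. Its test set lies within distance $\rho$ of its support, so it has at most $l\Delta$ nodes. Therefore

$$\mathbb E|Z|\le N\sum_{l\ge1}l\,\Delta^{1-(a-2)l}\le\varepsilon N .$$

The probability that some connected witness of norm above $l_0$ is deficient is at most

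$$N\sum_{l>l_0}\Delta^{-(a-2)l}\le N\Delta^{-al_0/2}\le1/N .$$

Assume from now on that there is no such witness, and define

$$\psi(z)=\tfrac\delta2|A(z)|-|D'\cap A(z)|.$$

This function has three properties.

- If $z$ is short, or is connected with norm above $l_0$, then $\psi(z)\le\kappa\|z\|_1$. Indeed, either $z$ is not deficient or $A(z)\subseteq Z$.
- It is additive over witnesses whose supports are more than $2\rho$ apart, because their images under $Q^2$ have disjoint supports.
- Setting one coordinate of $z$ to zero changes it by at most $\Delta$.

We prove $\psi(z)\le\kappa\|z\|_1+|\operatorname{supp}z|$ by induction on the support size. By the first two properties, only a nonzero connected $z$ with $\|z\|_1\le l_0$ needs attention.

Pick $v\in\operatorname{supp}z$, and let $b_j$ count the support nodes within distance $2\rho j$ of $v$. Since $1\le b_j\le l_0$, some $j\le2\Delta\log l_0$ satisfies $b_{j+1}\le(1+1/\Delta)b_j$. Let $z_{\rm in}$ be the part of $z$ within distance $2\rho j$ of $v$, and let $z_{\rm out}$ be the part beyond distance $2\rho(j+1)$. At most $b_j/\Delta$ support nodes lie between them, so

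$$\psi(z)\le\psi(z_{\rm in})+\psi(z_{\rm out})+b_j .$$

Each connected component of $z_{\rm in}$ is short, so $\psi(z_{\rm in})\le\kappa\|z_{\rm in}\|_1$. The induction hypothesis for $z_{\rm out}$ completes the step. Since $|\operatorname{supp}z|\le\|z\|_1$, (5) follows. ∎

**Lemma S6.** *If (5) holds for all witnesses, then $G_{D'}\succeq e^{-2a}I$.*

*Proof.* Fix a unit vector $x$, and put $y=Qx$ and $q_i=Qe_i$. For $i\in U$, the vector $q_i$ has squared norm at most $\tau$ and at most $\Delta$ nonzero entries.

For each scale $t\in\{2^j:j\in\mathbb Z\}$, let $x^{(t)}$ keep the entries of $x$ whose magnitudes lie in $[t/\sqrt\Delta,\ t\Delta]$. For $i\in U$, the smaller entries contribute at most $t$ in absolute value to $y_i=q_i^\top x$. The larger entries affect $y_i$ only for $i$ in a set $B_t$ with

$$|B_t|\le\Delta\,|\{j:|x_j|>t\Delta\}| .$$

Construct a witness as follows. Start with $z=0$, and maintain the residual $r=x^{(t)}-(t/\tau)Qz$. While some $i\in U$ has $|q_i^\top r|>t$, add the sign of $q_i^\top r$ to $z_i$. Each step lowers $\|r\|^2$ by at least $2t^2/\tau-t^2/\tau$. The process therefore stops with

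$$\|z\|_1\le\tau\|x^{(t)}\|^2/t^2,\qquad |y_i-(t/\tau)(Q^2z)_i|\le2t\quad\text{for }i\in U\setminus B_t .$$

Outside $B_t$, the set $A(z)$ thus contains every $i\in U$ with $|y_i|\ge5t$, and it contains only nodes with $|y_i|\ge t$. By (5),

$$|\{i\in D'\cap U:|y_i|\ge t\}|\ \ge\ \tfrac\delta2|\{i\in U:|y_i|\ge5t\}|-2|B_t|-(\kappa+1)\tau\|x^{(t)}\|^2/t^2 .$$

Multiply by $t^2$ and sum over all scales. For $u\ge0$, the sum of $t^2$ over scales $t\le u$ lies between $u^2/3$ and $4u^2/3$. In particular, $\sum_tt^2|B_t|\le4/(3\Delta)$. Each entry of $x$ appears in at most $3\log\Delta$ of the vectors $x^{(t)}$. Using (4), we obtain

$$\|\Pi_{D'\cap U}y\|^2\ge\tfrac{\delta}{200}\|\Pi_Uy\|^2-5\kappa\tau\log\Delta .$$

The last term is at most $5ae^{-4a}\le\delta/800$. Because $D'\supseteq U^c$, it follows that

$$\|\Pi_{D'}y\|^2\ge\tfrac\delta{200}\big(\|y\|^2-\tfrac14\big).$$

Finally, $(I-Q)^2\preceq I-Q\preceq RG_D$. Lemma S2 gives $x^\top G_{D'}x\ge c_0\delta/(6400R)\ge e^{-2a}$. ∎

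**Proof of Theorem 1.** By Lemmas S5, S6, and S1, with probability at least $1-1/N$,

$$\lambda_{\min}(W_{D'})\ge e^{-5a}\ge\lambda^{10K_1/\varepsilon}.$$

This proves (a).

By (1) and Lemma S4, $\mathbb E|U^c|\le2\gamma N/\tau\le\varepsilon N$. Also $\mathbb E|Y|=\delta N$. Adding the bounds of Lemmas S3–S5 proves (b).

The first two stages take $O(N)$ operations. The third enumerates $O(N\Delta^{2l_0})=O(N^{1+8/a})$ connected witnesses at polylogarithmic cost each, and $8/a\le\varepsilon/2$. ∎

### S5. From Controllability to the Hypothesis of Theorem 1

Call $C$ *admissible* if it obeys the bounds $d,M$ and its entries are affine functions, with integer coefficients, of independent bounded random variables $w_1,w_2,\dots$ whose densities are at most $M$. This includes integer matrices and both models of Theorem 2. A fixed set controls an admissible network with probability zero or one. The probability is one exactly when the Kalman matrix has full rank over the field $\mathbb Q(w)$.

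**Proposition S7.** *For each $0<\varepsilon\le1/2$ there is $\beta=\beta(d,M,T,\varepsilon)>0$ with the following property. Let $C$ be admissible, and let $D_0$ be a fixed set that becomes almost surely controlling after adding at most $\beta N$ fixed nodes. Then the algorithm, with suitable parameters, gives $\mathbb E|D\setminus D_0|\le\varepsilon N$, and $\lambda_{\min}(W_D)\ge e^{-K\varepsilon^{-6}}$ with probability at least $1-1/N$.*

*Proof.* After rescaling $\varepsilon$, it suffices to take $\beta=\varepsilon^2$ and prove the size bound $K\varepsilon N$. Put $\Lambda=\lceil\varepsilon^{-2}\rceil$. We construct a comparison set $D^*$, which the algorithm need not know.

*Step 1: bounded Kalman depth.* Work over $\mathbb Q(w)$. Begin with the controlling extension $D^*$ of $D_0$, and let

$$\mathcal V=\operatorname{span}\{C^je_i:\ i\in D^*,\ 0\le j<\Lambda\}.$$

Add a node whenever doing so raises $\dim\mathcal V$ by $\Lambda$. This happens at most $N/\Lambda$ times, so $|D^*\setminus D_0|\le2\varepsilon^2N$. At the end, each node $i$ has a monic polynomial $\pi_i$ of degree below $\Lambda$ with $\pi_i(C)e_i\in\mathcal V$. We take $\pi_i=1$ for $i\in D^*$.

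We claim that the vectors $C^je_i$ with $i\in D^*$ and $j\le k^*:=(d+2)\Lambda$ span the whole space. Let a row vector $y$ annihilate them. Set $u_i(j)=yC^je_i$, and let $\mathsf S$ be the shift $j\mapsto j+1$ on sequences. Then $\pi_i(\mathsf S)u_i$ vanishes for $0\le j\le(d+1)\Lambda$. Hence there is a sequence $\tilde u_i$ that agrees with $u_i$ on this range and satisfies $\pi_i(\mathsf S)\tilde u_i=0$ everywhere.

The sequence $\mathsf S\tilde u_i-\sum_lC_{li}\tilde u_l$ has $(d+1)\Lambda$ initial zeros. It is annihilated by the product of the $\pi_l(\mathsf S)$ over $i$ and its neighbors, which is monic of degree below $(d+1)\Lambda$. It therefore vanishes identically.

Thus $\tilde u$ and $u$ satisfy the same first-order recursion with the same initial value, so they coincide. In particular, $u_i\equiv0$ for $i\in D^*$. Controllability gives $y=0$, proving the claim.

*Step 2: few small eigenvalues.* We adapt the integer-determinant argument of Lück [19]. By Step 1, some $N\times N$ minor $P(w)$ of the Kalman matrix of depth $k^*$ is a nonzero integer polynomial. Its total degree is at most $k^*N$. For every complex $\zeta$,

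$$\mathbb E\log|w_j-\zeta|\ge M\int_{-1}^1\log|t|\,dt=-2M .$$

Factor $P$ in one variable, pass to its leading coefficient, and repeat. The final coefficient is a nonzero integer, and the degrees encountered sum to at most $k^*N$. Hence $\mathbb E\log|P|\ge-2Mk^*N$.

Let $G^*$ be the finite-range Gramian of $D^*$ at depth $k^*$. The Cauchy–Binet formula gives

$$\mathbb E[-\log\det G^*]\le KNk^*\log k^* .$$

Since $G^*\preceq I$, it follows that $\mathbb E\,\nu_\sigma(G^*)\le\varepsilon^2N$ for $\sigma=e^{-K\varepsilon^{-5}}$. Apply Markov's inequality, Lemma S1, and the min–max principle. With probability at least $1-\varepsilon$, we get $\nu_\lambda(W_{D^*})\le\varepsilon N$ for $\lambda=e^{-K\varepsilon^{-5}}$, after enlarging $K$.

Run the algorithm with this $\lambda$. On the event just described, Theorem 1(b) applies with $m\le2\varepsilon^2N$. The complementary event contributes at most $\varepsilon N$ to the expected size. Theorem 1(a) holds for every realization of the weights. ∎

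**Proof of Theorem 2(a).** A *source component* is a strongly connected component with no incoming arcs. Form the bipartite graph that joins row $i$ to column $j$ when $C_{ij}$ is in the pattern. The structural controllability theorem [1] states that $D$ controls the network almost surely if and only if it meets every source component and some matching covers all rows outside $D$.

We localize the matching reduction of [3]. Take $\beta$ from Proposition S7. For each source component with at most $1/\beta$ nodes, add an auxiliary vertex adjacent to its rows. Let $s$ be the number of these vertices. The enlarged graph has bounded degree and can be constructed within constant radius. A controlling set of size $N_{\mathrm D}$ gives it a matching of size $N-N_{\mathrm D}+s$.

On bounded-degree graphs, a constant-radius randomized algorithm finds a matching $\mathcal M$ whose expected size is within $\varepsilon N$ of the maximum [20]. Let $D_0$ contain every row not matched to an original column. Also include one node, chosen by random labels, from each component whose auxiliary vertex is unmatched. Then $|D_0|\le N+s-|\mathcal M|$, so $\mathbb E|D_0|\le N_{\mathrm D}+\varepsilon N$.

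Adding one node from each of the at most $\beta N$ larger source components makes $D_0$ controlling. The set $D_0$ is independent of the weights. Condition on it, apply Proposition S7 with fresh labels, and rescale $\varepsilon$. ∎

**Proof of Theorem 2(b).** By Proposition S7 with $D_0=\emptyset$, it suffices to show that a single node $v$ controls the network almost surely. It is enough to find one weight assignment for which $L$ has simple eigenvalues and no eigenvector vanishing at $v$.

Set the weights off a spanning tree to zero, and build the tree from $v$ one leaf at a time. Suppose that the property holds on $n$ nodes, and attach a leaf with weight $w\downarrow0$. Then $n-1$ eigenvectors converge to the old nonconstant ones, extended by zero. One eigenvector is constant. The last has a small positive eigenvalue and converges in direction to $(1,\dots,1,-n)$. The property thus persists for small $w>0$. ∎

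### S6. Modes Hidden in Graph Lifts

Lifts are a classical source of indistinguishability in distributed computing [21]. Coverings are used in [22] to transfer uncontrollability from a base graph. Here the lift creates an uncontrollable mode that the base graph need not have.

For infinitely many $n$, there is a connected $102$-regular bipartite graph $H$ with $n$ nodes on each side, girth $g\ge c'\log n$, and all adjacency eigenvalues other than $\pm102$ at most $2\sqrt{101}$ in absolute value [23]. Here $c'>0$ is absolute, and we take $n$ large. A *6-lift* replaces each node by a fiber of six nodes and each edge by a perfect matching between fibers. Its girth is at least $g$.

**Lemma S8.** *For each $\beta>0$, every $102$-regular graph of sufficiently large girth, with $C=-L$, is controlled by at most a fraction $\beta$ of its nodes.*

*Proof.* At each node, the spectral measure of $L$ has the same moments below the girth as that of the regular tree. The tree measure has no atoms [24]. By weak compactness, all atoms at all nodes therefore have mass at most $\beta^2/4$ once the girth is large.

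Let $P$ project onto the orthogonal complement of the currently reachable subspace. It commutes with $L$. If its rank is at least $\beta N/2$, some node $i$ has $\|Pe_i\|^2\ge\beta/2$. Then $Pe_i$ has nonzero components in at least $2/\beta$ eigenspaces, and driving $i$ makes all these components reachable. After at most $\beta N/2$ such additions, the rank is below $\beta N/2$. At most $\beta N/2$ further nodes reduce it to zero. ∎

Call a nonempty set $S$ on one side of $H$ a *stopping set* if no node has exactly one neighbor in $S$. The peeling argument below is familiar from coding theory and from zero forcing in expanders [25].

**Lemma S9.** *Every set of at most $1.1n$ nodes of $H$ is disjoint from some stopping set. For each stopping set $S$, there is a 6-lift $H_S$ whose Laplacian has an eigenvector supported on the fibers over $S$.*

*Proof.* One side has at least $0.45n$ nodes outside the given set. Start with these nodes. Whenever a node on the other side has exactly one neighbor in the current set, delete that neighbor. Each deletion is caused by a different node, which afterwards has no neighbor in the current set.

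After $\lceil n/5\rceil$ deletions, there would be two sets on opposite sides, each of size at least $n/5$, with no edge between them. The expander mixing lemma bounds the product of their sizes by $(2\sqrt{101}/102)^2n^2<n^2/25$. So the process stops earlier, at a stopping set.

For the second claim, let $\omega=e^{2\pi\mathrm i/6}$. The neighbors in $S$ of any node $w$ can be split into pairs and triples. We can therefore choose $\varphi(v,w)\in\mathbb Z_6$ so that

$$\sum_{v\in S,\ v\sim w}\omega^{\varphi(v,w)}=0\quad\text{for every }w .$$

Put $\varphi=0$ on all other edges. For each edge $vw$ with $v$ on the side of $S$, join $(w,j)$ to $(v,j+\varphi(v,w))$. Let $x(v,j)=\omega^j$ for $v\in S$, and let $x$ vanish elsewhere. The adjacency matrix of the lift annihilates $x$, so $Lx=102x$. ∎

By the eigenvector test for controllability, any driver set in $H_S$ that avoids the fibers over $S$ has a singular Gramian.

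**Proof of Theorem 3.** The family consists of the disjoint unions of $q$ copies of a 6-lift of $H$, so $N=12nq$. By Lemma S8, each is controlled by at most $\beta N$ nodes when $n$ is large.

Consider a rule of radius $r$ with $2r+1<g$. All $r$-balls in $H$ and its lifts are isomorphic, so every node is selected with the same probability. We may assume that this probability is at most $1/2$.

Run the same rule on $H$. By Markov's inequality, it selects at most $1.1n$ nodes with probability at least $1/11$. By Lemma S9, some fixed stopping set $S$ is avoided with probability at least $p_0=4^{-n}/11$. Call the labelings of $H$ that avoid $S$ *bad*, and use the graph formed from $q$ copies of $H_S$.

(i) Suppose that labels have $b\le\sqrt{\log N}$ bits. With probability at least $p_02^{-10nb}$, the labels on a given copy are constant on fibers and project to a bad labeling. That copy is then uncontrollable. Take $q=2^{n^3}$, so that $b\le n^{3/2}$ for large $n$. The copies are independent and $qp_02^{-10nb}\to\infty$, so some copy is uncontrollable with probability tending to one. Since $\log\log N\le3\log n$, the condition $2r+1<g$ holds if $c$ is small.

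(ii) For arbitrary labels we use the box argument of Erdős [26]. Replace the label of one node of $H$ by six independent copies, and require badness for all six choices. By Jensen's inequality, the probability is at least the sixth power of its previous value. Repeat this at all $2n$ nodes. With probability at least $p_0^{6^{2n}}$, every choice of one label from each fiber of $H_S$ is bad.

An $r$-ball meets each fiber at most once, so its labels extend to such a choice. On this event, no node over $S$ is selected. Take $q=2^{7^{2n}}$. Then $qp_0^{6^{2n}}\to\infty$ and $\log\log\log N=\log n+O(1)$, and the conclusion follows as before.

It remains to obtain one family for both cases. Keep $H$ and $N$ as in (i), and add a second collection of graphs. The available sizes in [23] have bounded consecutive ratios, so there is a smaller base graph whose side size $n'$ is of order $\log\log N$ and satisfies $12n'\cdot 2^{7^{2n'}}\le N/(2n)$. Use $n\cdot2^{7^{2n'}}$ copies of any one of its 6-lifts, and fill the remaining nodes with copies of $H$. This is possible because the number of remaining nodes is a multiple of $2n$. Lemma S8 and argument (ii) apply to these graphs with $n'$ in place of $n$. ∎

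**Proof of Theorem 4.** Apply Lemma S8 and Proposition S7 to $H$, with $D_0=\emptyset$ and $\varepsilon=1/4$. With positive probability, the output $D$ has at most $1.1n$ nodes and satisfies $W_D\succeq c_1I$, where $c_1>0$ depends only on $T$. Fix such a set and choose a stopping set $S$ disjoint from it. In $H_S$, drive all fibers over $D$. The resulting Gramian $\widetilde W$ is singular.

Let $r=\lfloor g/5\rfloor$, and let $x$ be a unit vector supported in an $r$-ball of $H_S$. The concentric ball of radius $2r+1$ projects isomorphically to $H$, together with its drivers. Let $x'$ be the image of $x$.

In both graphs, the Taylor polynomial of degree $r$ approximates $e^{-Lt}$ in norm with error $o(1)$, uniformly for $t\in[0,T]$. It acts identically on $x$ and $x'$. Hence

$$x^\top\widetilde Wx=x'^{\top}W_Dx'+o(1)\ge c_1/2$$

for large $n$. The lift has $N=12n$ nodes, so $r\ge c\log N$ for a suitable $c>0$. ∎
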